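\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\prob}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\hm}{\hat\mu}
\newcommand{\rb}{\bar r}
\newcommand{\bx}{\mathbf{x}}

\title{Optimal Objective Functions for\\ Generative Adversarial Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative adversarial network (GAN) is trained by minimizing a divergence from the empirical distribution over a class of generators. Many divergences define the same notion of convergence as the Wasserstein distance, and it is not known which of them yields the best approximation from a finite sample. We determine the best Wasserstein guarantee available to any objective function that is chosen independently of the generator class. Suppose that there are $n$ samples in $[0,1]^d$, $d\ge3$, that the class comes within $\alpha$ of the target, and that it is covered by $e^H$ balls of radius $\gamma$. In the range where one can improve on $n^{-1/d}$, the optimal error is
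\[
\sqrt{\alpha\,n^{-1/d}}\;+\;(\gamma/n)^{1/(d+1)}\;+\;H^{1/2-1/d}\,n^{-1/2},
\]
up to factors of $\sqrt d$ and powers of $\log n$.

One explicit adversarial divergence attains this bound for all targets and classes at once. The lower bound holds for every function of the sample and the candidate distribution. Discriminators designed for the generator class replace the first two terms by $\alpha+\gamma$, so such design cannot be dispensed with. In the other direction, no likelihood-type loss matches the optimal adversarial divergence.
\end{abstract}

\section{Introduction}

A GAN has two ingredients that are usually studied separately: a class $\G$ of distributions that the generator can produce, and an objective function that compares a member of $\G$ with the data. Liu, Bousquet and Chaudhuri~\cite{LBC} placed the common objective functions in one family, the \emph{adversarial divergences}, and ordered them by the notion of convergence they induce. Among those that identify the target, they found a weakest equivalence class, which contains both the Wasserstein distance and the maximum mean discrepancy (MMD).

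This ordering does not say which member of the weakest class to use when there are only $n$ samples and $\G$ may miss the target by some amount $\alpha$. The standard guarantee for the Wasserstein objective is an error of $\alpha+O(n^{-1/d})$, however small $\G$ is. Restricting the discriminators makes the objective easier to estimate, but then a small objective value says little about the Wasserstein error~\cite{Arora,Zhang}. The usual remedy is to design new discriminators for each generator class~\cite{Bai,LKC}. Two questions follow. How well can a single objective function perform over all generator classes? And is anything gained by designing the discriminator for the generator that a better objective function could not provide?

We answer both questions, up to factors of $\sqrt d$ and powers of $\log n$. Theorem~\ref{thm:main} gives the optimal error as a function of the approximation error and the covering numbers of $\G$.

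Section~\ref{sec:upper} constructs an optimal objective. It is a KL-GAN applied to the data at all dyadic noise levels, with one Lipschitz constraint on the discriminators at noise levels above roughly $n^{-1/d}$ and no constraint below. It belongs to the weakest class of~\cite{LBC}. Its discriminators are allowed to fit the sampling noise completely, and the proof shows that this overfitting cancels when two generators are compared. In particular, the same objective learns every well-specified generator network with $P$ bounded weights to Wasserstein error $\tilde O(\sqrt{dP/n})$.

Section~\ref{sec:lower} shows that no objective does better. For every objective there is a class of just two distributions on which the error is nearly the geometric mean of $\alpha$ and $n^{-1/d}$. There is also a class that contains the target and can be learned at rate $n^{-1/2}$, but on which the error is at least of order $n^{-3/(2d+2)}$. The main tool for the first statement is an inequality that may be useful elsewhere: no function on a product of nearly reversible Markov chains increases in one step with probability much above $1/2$.

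\section{Notations}

Throughout, $d\ge3$, $n\ge3$, and $X=[0,1]^d$ carries the $\ell_\infty$ metric. We write $\prob(X)$ for its Borel probability measures and $W$ for the Wasserstein-1 distance, so that $W\le1$. The sample $\bx=(x_1,\dots,x_n)$ is drawn independently from the target $\mu$, its empirical measure is $\hm$, and
\[
r=n^{-1/d}.
\]
The letters $c,C$ denote positive absolute constants that may change from line to line, and $n_0$ is a sufficiently large absolute constant. None of them depends on $d$. We write $\mu(f)=\int f\,d\mu$ and $a_+=\max(a,0)$.

We regard $X$ as an isometric subset of the torus $\T=(\R/2\mathbb Z)^d$, on which $\|z\|\in[0,1]$ is the $\ell_\infty$ distance to $0$. Convolutions, $L^1$ norms and integrals without a specified measure refer to the uniform probability measure on $\T$. For positive functions $p,q$ with equal integrals, $\KL(p\|q)=\int p\log(p/q)$.

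\section{General Framework}\label{sec:framework}

We first recall the terminology of~\cite{LBC}.

\begin{definition}[Adversarial divergence]
An adversarial divergence is a map $\tau(\mu\|\nu)=\sup_{f\in\mathcal F}\E_{\mu\otimes\nu}[f]$, where $\mathcal F$ is a nonempty set of continuous functions on $X^2$. It is \emph{strict} if, for every $\mu$, the only minimizer of $\tau(\mu\|\cdot)$ is $\mu$.
\end{definition}

Our lower bounds apply to a much larger family.

\begin{definition}[Objective and error]
An objective is any function $S:X^n\times\prob(X)\to\R\cup\{+\infty\}$. Its error for a target $\mu$ and a nonempty class $\G\subseteq\prob(X)$ is the (outer) expectation
\[
\err_S(\mu,\G)=\E\sup\Big\{W(\mu,\nu):\ \nu\in\G,\ S(\bx,\nu)\le\inf_{\nu'\in\G}S(\bx,\nu')+\tfrac1n\Big\}.
\]
\end{definition}

The tolerance $1/n$ only ensures that the set is nonempty. All our lower bounds hold for exact minimizers over finite classes. Ties count against the objective, since otherwise a constant objective could hide an arbitrary procedure in its tie-breaking rule. The definition covers the following examples.

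\begin{enumerate}
\item[(a)] GAN objectives $S(\bx,\nu)=\tau(\hm\|\nu)$, such as those of the $f$-GAN~\cite{fGAN}, the Wasserstein GAN~\cite{WGAN}, or any fixed discriminator network. In this case we write $\tau$ for $S$.
\item[(b)] \emph{Additive} objectives $S(\bx,\nu)=\sum_i\ell(x_i,\nu)$. These include the negative log-likelihood, with or without added noise, and the squared MMD up to a term that does not involve $\nu$.
\item[(c)] Evaluation scores used to choose among trained models, such as the Fr\'echet distance between feature statistics.
\end{enumerate}

The only restriction is that the value assigned to $\nu$ does not depend on which other candidates are in $\G$. We compare objectives by the guarantee they give in terms of approximation error and covering numbers.

\begin{definition}[Guarantee]
A pair $(\mu,\G)$ has \emph{type} $(\alpha,\gamma,H)$ if some $\nu\in\G$ has $W(\mu,\nu)\le\alpha$ and $\G$ is covered by at most $e^H$ closed $W$-balls of radius $\gamma$. We let $R_S(\alpha,\gamma,H)$ be the supremum of $\err_S(\mu,\G)$ over all pairs of this type.
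\end{definition}

\begin{theorem}[Optimal guarantee]\label{thm:main}
Let $n\ge n_0$. There is a strict adversarial divergence $\tau^*$, depending only on $n$ and $d$, such that for all $\alpha,\gamma\in[0,r]$ and $H\in[1,n]$,
\[
\frac{c}{\log^2n}\,\Phi\ \le\ \inf_SR_S(\alpha,\gamma,H)\ \le\ R_{\tau^*}(\alpha,\gamma,H)\ \le\ C\sqrt d\,(\log n)\,\Phi,
\]
where the infimum is over all objectives and
\[
\Phi=\sqrt{\alpha r}+\Big(\frac\gamma n\Big)^{\frac1{d+1}}+\frac{H^{1/2-1/d}}{\sqrt n}.
\]
\end{theorem}

Nothing is lost by restricting the parameters. Each term of $\Phi$ equals $r$ at the upper end of its range, so beyond that range the bound $\alpha+O(r)$ for the Wasserstein objective is already optimal up to logarithms. Note also that the objectives in the infimum may depend on $(\alpha,\gamma,H)$, while $\tau^*$ does not.

\section{An Optimal Adversarial Divergence}\label{sec:upper}

The construction combines two familiar objectives. The likelihood of noisy data compares generators without bias when the target is in the class, but it reacts strongly to a small amount of misplaced mass. A Lipschitz constraint on the discriminator limits that reaction, but it introduces a bias when it prevents the discriminator from fitting the sample. We therefore impose the constraint only at noise levels where the sample is dense, and we make it just loose enough to accommodate the sampling noise.

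For $j\ge0$, let $k_j$ be the probability density on $\T$ proportional to $\exp(-d2^j\|z\|)$. It represents noise of size about $2^{-j}$. For any $\nu\in\prob(X)$ put
\[
\nu_j=1+k_j*\nu ,
\]
a positive function with integral $2$. Let
\[
\rb=210\Big(\frac{\log n}{n}\Big)^{1/d},\qquad \Lambda=d\rb .
\]
We call the scale $j$ \emph{coarse} if $2^{-j}\ge\rb$ and \emph{fine} otherwise. Constants have not been optimized.

\begin{definition}[The divergence $\tau^*$]
A discriminator is a sequence $u=(u_j)_{j\ge0}$ of positive continuous functions on $\T$, all but finitely many equal to $1$, such that
\begin{equation}\label{eq:constraint}
\Lip\Big(\sum_{j\text{ coarse}}4^{-j}\,k_j*u_j\Big)\le\Lambda .
\end{equation}
Taking the supremum over discriminators, we define
\[
\tau^*(\mu\|\nu)=\sup_u\ \sum_{j\ge0}4^{-j}\int\big(\mu_j\log u_j-\nu_j(u_j-1)\big).
\]
\end{definition}

\begin{theorem}\label{thm:upper}
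The map $\tau^*$ is a strict adversarial divergence, and $\tau^*(\mu\|\nu^{(m)})\to0$ if and only if $\nu^{(m)}\to\mu$ weakly. If $(\mu,\G)$ has type $(\alpha,\gamma,H)$ with $\alpha\ge0$, $0\le\gamma\le r$ and $1\le H\le n$, then
\[
\err_{\tau^*}(\mu,\G)\le C\alpha+C\log n\left(\sqrt{d\alpha r}+\sqrt d\Big(\frac\gamma n\Big)^{\frac1{d+1}}+\frac{H^{1/2-1/d}}{\sqrt n}\right).
\]
\end{theorem}

Thus $\tau^*$ is equivalent to the Wasserstein distance in the ordering of~\cite{LBC}. No density or smoothness is assumed for $\mu$ or for the members of $\G$. The theorem concerns global minimizers, and we make no claim about the cost of finding them.

\subsection{Example: Neural Network Generators}

A network with bounded weights, Lipschitz activations and integrable input noise has an output distribution that is Lipschitz in the weights. This is all we need.

\begin{corollary}
Let $\G=\{\nu^w:w\in[-1,1]^P\}$, where $W(\nu^w,\nu^{w'})\le L\|w-w'\|_\infty$ for some $L\ge2$. For every $\mu$, with $\alpha=\min_wW(\mu,\nu^w)$,
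\[
\err_{\tau^*}(\mu,\G)\le C\alpha+C\log n\left(\sqrt{d\alpha r}+\sqrt{\frac{P(d\log n+\log L)}{n}}\right).
\]
\end{corollary}

This is Theorem~\ref{thm:upper} with $\gamma=n^{-d}$ and $H=P\log(2Ln^d)$. When $H>n$ the bound is trivial.

\section{Limits of All Objectives}\label{sec:lower}

Suppose that $\G$ has two members, one of which is within $\alpha$ of the target. A single Lipschitz function that best separates them leads to error $3\alpha+O(n^{-1/2})$. That function depends on both candidates, whereas an objective has to examine them one at a time. The next theorem gives the cost of this difference.

\begin{theorem}[Misspecification]\label{thm:alpha}
Let $n\ge n_0$ and $1/n\le\alpha\le r$. For every objective $S$ there are $\mu,\nu,\nu'\in\prob(X)$ such that
\[
W(\mu,\nu)\le\alpha,\qquad W(\mu,\nu')\ge\frac{c\sqrt{\alpha r}}{\log^2n},\qquad
\Pr\big[S(\bx,\nu')\le S(\bx,\nu)\big]\ge\frac13 .
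\]
\end{theorem}

In the proof, we choose $(\mu,\nu,\nu')$ at random so that $\nu$ and $\nu'$ have the same conditional law given a typical sample. This alone is insufficient: a point rotating on a long cycle has a stationary law, yet its position almost always increases. Nor can we make $\nu$ and $\nu'$ conditionally exchangeable, because the separating function tells them apart. The following lemma covers the intermediate situation. We identify a matrix $M$ with the bilinear form $M(f,g)=\sum_{u,v}M(u,v)f(u)g(v)$.

\begin{definition}[Nearly reversible pair]
Let $V$ be finite and let $\pi$ be a probability distribution on $V^2$ with equal marginals. Put $P=(\pi+\pi^{\mathsf T})/2$, $A=(\pi-\pi^{\mathsf T})/2$ and $\mathcal E(f)=\frac12\sum_{u,v}P(u,v)|f(u)-f(v)|^2$. We call $\pi$ \emph{$\delta$-reversible} if
\begin{enumerate}
\item[(i)] $P$ is positive semidefinite;
\item[(ii)] $|A(u,v)|\le\delta P(u,v)$ for all $u,v$;
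\item[(iii)] $|A(f,g)|\le\delta\sqrt{\mathcal E(f)\mathcal E(g)}$ for all $f,g:V\to\mathbb C$.
\end{enumerate}
\end{definition}

\begin{lemma}[Ordering lemma]\label{lem:order}
Let $\delta>0$ and let $(U_l,U'_l)$, $1\le l\le N$, be independent pairs with $\delta$-reversible laws on $V^2$. For every function $s$ from $V^N$ to a totally ordered set and every integer $B\ge\max(3,N\log_2|V|)$,
\[
\Pr\big[s(U)<s(U')\big]\le\tfrac12+8\delta\log B .
\]
\end{lemma}

The dependence on $N$ is only logarithmic, although the laws of $(U,U')$ and $(U',U)$ can be almost mutually singular once $N\gg\delta^{-2}$.

The second obstruction is present even when the target belongs to the class. A flexible generator can place a negligible amount of mass on the sample and thereby look as plausible as the target.

\begin{theorem}[Memorization]\label{thm:gamma}
Let $n\ge n_0$ and $0<\gamma\le r$. For every objective $S$ there are a finite class $\G$, covered by two balls of radius $\gamma$, and a target $\mu\in\G$ with the following property. With probability at least $1/3$, some minimizer $\nu$ of $S(\bx,\cdot)$ over $\G$ has $W(\mu,\nu)\ge c(\gamma/n)^{1/(d+1)}$.
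\end{theorem}

We now compare the optimal objective with its two natural alternatives. The first is a discriminator family designed for $\G$. The construction is due to Yatracos~\cite{Yatracos} and, for the Wasserstein distance, appears in~\cite{LKC}. We record it with the dependence on $H$ needed for the comparison.

\begin{theorem}[Designed discriminators]\label{thm:tailored}
Let $\G$ be covered by at most $e^H$ balls of radius $\gamma$, where $H\ge1$. There is an adversarial divergence $\tau_\G$ such that, whenever $(\mu,\G)$ has type $(\alpha,\gamma,H)$,
\[
\err_{\tau_\G}(\mu,\G)\le3\alpha+4\gamma+CH^{1/2-1/d}n^{-1/2}.
\]
\end{theorem}

For example, take $\gamma=n^{-1/2}$ in Theorem~\ref{thm:gamma}. Designed discriminators learn the resulting class at rate $n^{-1/2}$, while the given objective has error at least $cn^{-3/(2d+2)}$. To guarantee a small constant error on such classes, a fixed objective needs $2^{\Omega(d)}$ samples, and designed discriminators need $O(1)$.

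The second alternative is to give up adversarial training and use an additive objective.

\begin{theorem}[Additive objectives]\label{thm:additive}
For every additive objective $S$ and every $\alpha\in[1/n,1]$,
\[
R_S(\alpha,0,1)\ge c\,\alpha^{\frac12+\frac1{2d+2}} .
\]
\end{theorem}

For fixed $\alpha$, this bound does not improve with $n$, whereas $R_{\tau^*}(\alpha,0,1)\le C\alpha+o(1)$. Removing the constraint~\eqref{eq:constraint} makes $\tau^*$ additive, up to a term independent of $\nu$. The restriction on the discriminator is therefore essential to Theorem~\ref{thm:upper}.

\section{Related Work}

Adversarial divergences and their relative strength come from~\cite{LBC}, which works at the population level. The tension between discrimination and generalization was identified in~\cite{Arora,Zhang}. The guarantee $\alpha+O(n^{-1/d})$ follows from the triangle inequality and the convergence rate of the empirical measure; see~\cite{Schreuder,WeedBach}. For the quadratic Wasserstein objective, \cite{Feizi} exhibits slow convergence even in a one-parameter model. Faster rates are obtained in~\cite{Bai,Liang,LKC,SAL} by adapting the discriminators or the estimator to the model. Theorems~\ref{thm:alpha} and~\ref{thm:gamma} show that, in general, no fixed objective can replace this adaptation.

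The closest upper bounds for objectives that do not use the generator class are those of~\cite{CKKL}. That paper shows that maximum likelihood on perturbed data, with a suitably chosen noise level, gives Wasserstein rates governed by the complexity of the generator. Discriminators at many noise levels are used in Diffusion-GAN~\cite{DiffGAN}, and $f$-divergences with Lipschitz discriminators are studied in~\cite{FarniaTse,Birrell}. The divergence $\tau^*$ draws on all three ideas. Our treatment of the fine scales uses the standard device of averaging a candidate with the target~\cite{vdG}. To our knowledge, the term $\sqrt{\alpha r}$ and the matching lower bounds are new.

In density estimation, minimum contrast estimators are known to be suboptimal on some large models~\cite{BM}, and robust procedures are built from comparisons between pairs of candidates~\cite{Yatracos,BBS,BKM}. Recently, \cite{Aiyer} formalized the evaluation of generative models by scores and showed that perplexity cannot evaluate total variation up to a constant factor. Our lower bounds concern the Wasserstein distance, apply to all scores, and are nearly tight at every sample size.

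Finally, the proof of Theorem~\ref{thm:alpha} uses moment matching in the manner of~\cite{LNS}, and a similar square-root effect occurs in tolerant testing~\cite{CJKL}. Condition (iii) is the sector condition from the theory of Markov processes~\cite{Varadhan}. The dyadic decomposition of an order relation is classical and underlies logarithmic bounds for triangular truncation and acyclic subgraphs~\cite{KP,CMM}. By itself it would give a factor $B$ in Lemma~\ref{lem:order}. Analytic continuation reduces this to $\log B$.

\begin{thebibliography}{99}\small
\bibitem{Aiyer} S.~Aiyer, Y.~Mansour, S.~Moran and H.~Shao. A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324, 2026.
\bibitem{WGAN} M.~Arjovsky, S.~Chintala and L.~Bottou. Wasserstein generative adversarial networks. \emph{ICML}, 2017.
\bibitem{Arora} S.~Arora, R.~Ge, Y.~Liang, T.~Ma and Y.~Zhang. Generalization and equilibrium in generative adversarial nets (GANs). \emph{ICML}, 2017.
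\bibitem{Bai} Y.~Bai, T.~Ma and A.~Risteski. Approximability of discriminators implies diversity in GANs. \emph{ICLR}, 2019.
\bibitem{BBS} Y.~Baraud, L.~Birg\'e and M.~Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207, 2017.
\bibitem{BM} L.~Birg\'e and P.~Massart. Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields} 97, 1993.
\bibitem{Birrell} J.~Birrell, P.~Dupuis, M.~Katsoulakis, Y.~Pantazis and L.~Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. \emph{JMLR} 23, 2022.
\bibitem{BKM} O.~Bousquet, D.~Kane and S.~Moran. The optimal approximation factor in density estimation. \emph{COLT}, 2019.
\bibitem{CJKL} C.~Canonne, A.~Jain, G.~Kamath and J.~Li. The price of tolerance in distribution testing. \emph{COLT}, 2022.
\bibitem{CKKL} M.~Chae, D.~Kim, Y.~Kim and L.~Lin. A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. \emph{JMLR} 24, 2023.
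\bibitem{CMM} M.~Charikar, K.~Makarychev and Y.~Makarychev. On the advantage over random for maximum acyclic subgraph. \emph{FOCS}, 2007.
\bibitem{FarniaTse} F.~Farnia and D.~Tse. A convex duality framework for GANs. \emph{NeurIPS}, 2018.
\bibitem{Feizi} S.~Feizi, F.~Farnia, T.~Ginart and D.~Tse. Understanding GANs: the LQG setting. arXiv:1710.10793.
\bibitem{KP} S.~Kwapie\'n and A.~Pe\l czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.} 34, 1970.
\bibitem{LKC} J.~Lee, H.~K.~Kwon and M.~Chae. Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks. arXiv:2202.02890.
\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{Liang} T.~Liang. How well generative adversarial networks learn distributions. \emph{JMLR} 22, 2021.
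\bibitem{LBC} S.~Liu, O.~Bousquet and K.~Chaudhuri. Approximation and convergence properties of generative adversarial learning. \emph{NeurIPS}, 2017.
\bibitem{fGAN} S.~Nowozin, B.~Cseke and R.~Tomioka. $f$-GAN: training generative neural samplers using variational divergence minimization. \emph{NeurIPS}, 2016.
\bibitem{Schreuder} N.~Schreuder, V.-E.~Brunel and A.~Dalalyan. Statistical guarantees for generative models without domination. \emph{ALT}, 2021.
\bibitem{SAL} A.~St\'ephanovitch, E.~Aamari and C.~Levrard. Wasserstein GANs are minimax optimal distribution estimators. arXiv:2311.18613.
\bibitem{vdG} S.~van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.
\bibitem{Varadhan} S.~R.~S.~Varadhan. Self diffusion of a tagged particle in equilibrium for asymmetric mean zero random walk with simple exclusion. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31, 1995.
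\bibitem{DiffGAN} Z.~Wang, H.~Zheng, P.~He, W.~Chen and M.~Zhou. Diffusion-GAN: training GANs with diffusion. \emph{ICLR}, 2023.
\bibitem{WeedBach} J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli} 25, 2019.
\bibitem{Yatracos} Y.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.
\bibitem{Zhang} P.~Zhang, Q.~Liu, D.~Zhou, T.~Xu and X.~He. On the discrimination-generalization tradeoff in GANs. \emph{ICLR}, 2018.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

We begin with the properties of the kernels. Put $N_j=(e2^j)^d$.

\begin{lemma}\label{lem:kernel}
For all $j\ge0$ and $\mu,\nu\in\prob(X)$:
\begin{enumerate}
\item[(a)] $k_j\le N_j$ and $\int\|z\|k_j(z)\le2^{-j}$. The function $\log\mu_j$ is $d2^j$-Lipschitz, with values in $[0,2d(j+1)]$.
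\item[(b)] $\Lip(k_j*h)\le d2^j\|h\|_\infty$ for bounded measurable $h$. Both $\|\mu_j-\nu_j\|_1$ and $\KL(\mu_j\|\nu_j)$ are at most $d2^jW(\mu,\nu)$.
\item[(c)] Let $\varphi$ be $1$-Lipschitz on $\T$ with $\varphi(0)=0$, and let $i\ge0$. There are continuous $\varphi_0,\dots,\varphi_i$ such that $\|\varphi_j\|_\infty\le2^{1-j}$, every partial sum $\sum_{j\le J}k_j*\varphi_j$ is $1$-Lipschitz, and $\sum_{j\le i}k_j*\varphi_j=k_i*\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
A ball of radius $t\le1$ in $\T$ has measure $t^d$. Hence the normalizing constant of $k_j$ is at least $e^{-d}2^{-jd}$. Under $k_j$, the variable $\|z\|$ is a Gamma variable of mean $2^{-j}$ conditioned to be at most $1$. The function $\log k_j$ is $d2^j$-Lipschitz, and this property is preserved by mixing translates of $k_j$ and adding $1$. This proves (a).

We have $|k_j*h(x)-k_j*h(y)|\le(e^{d2^j\|x-y\|}-1)\|h\|_\infty$. Subdividing a geodesic gives the Lipschitz bound, and duality gives the $L^1$ bound. For an optimal coupling $\pi$ of $\mu$ and $\nu$, the log-sum inequality gives
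\[
\KL(\mu_j\|\nu_j)\le\int\KL\big(k_j(\cdot-x)\,\|\,k_j(\cdot-y)\big)\,d\pi(x,y)\le d2^jW(\mu,\nu).
\]

For (c), put $F_{i+1}=\varphi$ and $F_j=k_j*F_{j+1}$ for $j\le i$. These functions are $1$-Lipschitz and bounded by $1$. Take $\varphi_0=F_1$ and $\varphi_j=F_{j+1}-k_{j-1}*F_{j+1}$ for $1\le j\le i$. The bound on $\varphi_j$ follows from (a). Since $k_j*\varphi_j=F_j-F_{j-1}$ for $j\ge1$, the partial sum up to $J$ is $F_J$.
\end{proof}

\paragraph{Basic properties of $\tau^*$.}
The expression maximized in the definition of $\tau^*$ is the $\mu\otimes\nu$-expectation of the continuous function
\[
\sum_j4^{-j}\Big((k_j*\log u_j)(x)-(k_j*(u_j-1))(y)+\int(\log u_j-u_j+1)\Big),
\]
so $\tau^*$ is an adversarial divergence. Without constraints, the $j$-th integral in the definition is maximized at $u_j=\mu_j/\nu_j$, with value $\KL(\mu_j\|\nu_j)$. Thus $\tau^*=\tau^{\rm c}+\tau^{\rm f}$, where the coarse and fine parts satisfy
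\begin{gather}
0\le\tau^{\rm c}(\mu\|\nu)\le\sum_{j\text{ coarse}}4^{-j}\KL(\mu_j\|\nu_j),\qquad
|\tau^{\rm c}(\mu\|\nu)-\tau^{\rm c}(\mu\|\nu')|\le\Lambda W(\nu,\nu'),\label{eq:coarse}\\
\tau^{\rm f}(\mu\|\nu)=\sum_{j\text{ fine}}4^{-j}\KL(\mu_j\|\nu_j)\le2\Lambda W(\mu,\nu).\label{eq:fine}
\end{gather}
Here we used~\eqref{eq:constraint} and Lemma~\ref{lem:kernel}(b). It follows that $0\le\tau^*\le3\Lambda W$. Conversely, suppose $\tau^*(\mu\|\nu^{(m)})\to0$. By Pinsker's inequality, $\|k_j*(\mu-\nu^{(m)})\|_1\to0$ for every fine $j$, so $\limsup_mW(\mu,\nu^{(m)})\le2^{1-j}$ for every such $j$. This proves strictness and the assertion about weak convergence.

\paragraph{Sampling noise.}
Let $I$ be the integer with $4dn\le2^I<8dn$. All coarse scales are at most $I$. Put
\[
\zeta_j=\hm_j/\mu_j-1,\qquad \lambda_j=(2^j\rb)^{3/2}/16 .
\]
For coarse $j$ we have $\lambda_j\le1/16$.

\begin{lemma}\label{lem:conc}
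There is an event $\Omega$ of probability at least $1-1/n$ on which $\|\zeta_j\|_\infty\le\lambda_j$ for all coarse $j$, and $1+\zeta_j\le2(2^j\rb)^d$ for all fine $j\le I$.
\end{lemma}

\begin{proof}
Let $a=4d\log(4dn)$ and $\epsilon_j=N_ja/n$. For fixed $z$, the variables $k_j(z-x_i)$ lie in $[0,N_j]$ and have variance at most $N_j\mu_j(z)$. Since $\mu_j\ge1$, Bernstein's inequality gives $|\zeta_j(z)|\le\sqrt{2\epsilon_j}+\epsilon_j$ with probability at least $1-2e^{-a}$.

There is a grid of at most $(4dn)^{2d}$ points that comes within $1/(2nd2^I)$ of every point of $\T$. A union bound over this grid and over $j\le I$ has failure probability at most $1/n$. By Lemma~\ref{lem:kernel}(a), $\log(1+\zeta_j)$ changes by at most $1/n$ between a point and the nearest grid point. As $\epsilon_j\ge2/n$, we obtain $\|\zeta_j\|_\infty\le3(\sqrt{\epsilon_j}+\epsilon_j)$. Finally, $(210/e)^d\ge4\cdot10^4d(1+\log4d)$ for $d\ge3$, so $\epsilon_j\le10^{-4}(2^j\rb)^d$. Both claims follow.
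\end{proof}

Divide the scales $j\le I$ into three groups. The group $\mathcal J_0$ contains the coarse scales with $N_j\le H$, the group $\mathcal J_1$ the other coarse scales, and $\mathcal J_2$ the fine scales. Put
\[
s=\sum_{j\ge0,\ j\notin\mathcal J_0}4^{-j},\qquad
\epsilon_H=\rb\,(H/n)^{1/2-1/d},\qquad
\epsilon_\gamma=(d\gamma\rb^d)^{1/(d+1)} .
\]
We have $s\le\frac43\max(\rb^2,e^2H^{-2/d})$ and $1/n\le H^{1-2/d}/n\le\epsilon_H^2$. Since $H\le n$, it follows that $sH/n\le C\epsilon_H^2$.

For $\xi\in\prob(X)$, let $\Delta_j=\mu_j-\xi_j$ and $q_j=(\mu_j+\xi_j)/(2\mu_j)$. For coarse $j$, let $h_j$ be $\Delta_j/\mu_j$ clipped to $[-8\lambda_j,8\lambda_j]$. Define
\begin{align*}
Z_0&=4\sum_{j\in\mathcal J_0}4^{-j}\int\mu_j\zeta_j^2,\\
Z_1(\xi)&=-\sum_{j\in\mathcal J_1}4^{-j}\int\mu_j\big(h_j^2/16+h_j\zeta_j\big),\\
Z_2(\xi)&=\sum_{j\in\mathcal J_2}4^{-j}\Big(\|\Delta_j\|_1^2/16+2\int\hm_j\log q_j\Big).
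\end{align*}

\begin{lemma}\label{lem:noise}
We have $\E Z_0\le C\epsilon_H^2$. If $\mathcal N\subseteq\prob(X)$ is a fixed set of at most $e^H$ measures, then $\E\max_{\xi\in\mathcal N}Z_a(\xi)_+\le C\epsilon_H^2$ for $a=1,2$.
\end{lemma}

\begin{proof}
The variance bound above gives
\begin{equation}\label{eq:var}
\E\int\mu_j\zeta_j^2\le N_j/n .
\end{equation}
The numbers $4^{-j}N_j=e^2N_j^{1-2/d}$ at least double at each step, so $\E Z_0\le CH^{1-2/d}/n$.

Let $\beta=1/(16s)$. We show that $\E e^{\beta nZ_a(\xi)}\le1$. Jensen's inequality then bounds the expected maximum by $\log(1+e^H)/(\beta n)\le32sH/n$, as required.

For $a=1$, let $F=\sum_{\mathcal J_1}4^{-j}k_j*h_j$ and $v=\sum_{\mathcal J_1}4^{-j}\int\mu_jh_j^2$. Then $Z_1=-v/16-(\hm-\mu)(F)$. Moreover $|F|\le s/2$, and $\mu(F^2)\le sv$ by Cauchy--Schwarz. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E e^{\beta nZ_1}\le\exp(-\beta nv/16+n\beta^2sv)=1 .
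\]

For $a=2$, consider the probability densities $p_{j,x}=(1+k_j(\cdot-x))/2$ and put
\[
Y(x)=\sum_{j\in\mathcal J_2}\frac{4^{-j}}{2s}\int p_{j,x}\log\sqrt{q_j},\qquad
b=\sum_{j\in\mathcal J_2}\frac{4^{-j}}{2s}\cdot\frac{\|\Delta_j\|_1^2}{128}.
\]
Then $\beta nZ_2=\sum_i(Y(x_i)+b)$. The weights $4^{-j}/(2s)$ sum to at most $1$, so Jensen's inequality gives
\[
\E e^{Y(x_1)}\le1-\sum_{j\in\mathcal J_2}\frac{4^{-j}}{2s}\Big(1-\int\frac{\mu_j}2\sqrt{q_j}\Big)\le1-b .
\]
The last step applies $1-\int\sqrt{pp'}\ge\|p-p'\|_1^2/8$ to the densities $p=\mu_j/2$ and $p'=(\mu_j+\xi_j)/4$. Independence now gives $\E e^{\beta nZ_2}\le1$.
\end{proof}

We measure every candidate against the random baseline
\[
B=\sum_{j\ge0}4^{-j}\KL(\hm_j\|\mu_j)=B^{\rm c}+B^{\rm f},
\]
split into coarse and fine scales. It is finite, and its size will play no role. Scales above $I$ are negligible, because Lemma~\ref{lem:kernel}(a) gives, for every $\nu$,
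\begin{equation}\label{eq:tail}
\sum_{j>I}4^{-j}\Big|\int\hm_j\log\frac{\mu_j}{\nu_j}\Big|\le\sum_{j>I}4^{-j}\,4d(j+1)\le\frac1n .
\end{equation}

\paragraph{Step 1: a good candidate.}
Choose $\nu^\circ\in\G$ with $W(\mu,\nu^\circ)\le\alpha$, and let $U=\tau^{\rm f}(\hm\|\nu^\circ)-B^{\rm f}$. By~\eqref{eq:coarse},
\begin{equation}\label{eq:good}
\tau^*(\hm\|\nu^\circ)-B\le\Lambda\alpha+U .
\end{equation}
The variable $U$ is affine in $\hm$, so $\E U=\tau^{\rm f}(\mu\|\nu^\circ)\le2\Lambda\alpha$ by~\eqref{eq:fine}. The inequality $y\le((1+y)/2)^2$ and~\eqref{eq:tail} give $U\ge-Z_2(\nu^\circ)-1/n$. By Lemma~\ref{lem:noise}, $\E U_+\le2\Lambda\alpha+C\epsilon_H^2$.

\paragraph{Step 2: fine scales of an arbitrary candidate.}
Let $\mathcal N$ be the set of centers of a cover of $\G$ by at most $e^H$ balls of radius $\gamma$. From now on we work on $\Omega$. Take any $\nu\in\G$ and a center $\xi\in\mathcal N$ with $W(\nu,\xi)\le\gamma$. Then
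\[
\log\frac{\nu_j}{\mu_j}\le2\log\frac{\mu_j+\nu_j}{2\mu_j}\le2\log q_j+2\log\Big(1+\frac{|\nu_j-\xi_j|}{\mu_j}\Big).
\]
For $j\in\mathcal J_2$, Jensen's inequality for the density $\hm_j/2$, together with Lemmas~\ref{lem:kernel}(b) and~\ref{lem:conc}, gives
\[
\int\hm_j\log\Big(1+\frac{|\nu_j-\xi_j|}{\mu_j}\Big)\le2\log\big(1+(2^j\rb)^d\,d2^j\gamma\big)=2\log\big(1+(2^j\epsilon_\gamma)^{d+1}\big).
\]
The last logarithm is at most $(2^j\epsilon_\gamma)^4$ if $2^j\epsilon_\gamma\le1$, and at most $(d+1)\log(2^{j+1}\epsilon_\gamma)$ otherwise. Its sum against the weights $4^{-j}$ is therefore at most $Cd\epsilon_\gamma^2$. Using~\eqref{eq:tail}, we conclude that
\begin{equation}\label{eq:finelow}
\tau^{\rm f}(\hm\|\nu)-B^{\rm f}\ge\sum_{j\in\mathcal J_2}4^{-j}\frac{\|\Delta_j\|_1^2}{16}-Z_2(\xi)-Cd\epsilon_\gamma^2-\frac1n .
\end{equation}

\paragraph{Step 3: coarse scales.}
Let $w=W(\mu,\xi)$ and suppose $w\ge1/n$. Let $i$ be the least integer with $2^{-i}\le w/4$. Then $2^i<8/w$, so $i\le I$ and $i+1\le C\log n$. Choose a $1$-Lipschitz $\varphi$ on $\T$ with $\varphi(0)=0$ and $(\mu-\xi)(\varphi)=w$. Take $\varphi_j$ from Lemma~\ref{lem:kernel}(c), and put $\varphi_j=0$ for $j>i$. Then
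\begin{equation}\label{eq:witness}
\sum_j\int\Delta_j\varphi_j=(\mu-\xi)(k_i*\varphi)\ge w-2^{1-i}\ge w/2 .
\end{equation}
Set $t=\min\{w/(128(i+1)),\Lambda/2\}$. For coarse $j$ define
\[
u_j=1+\zeta_j+g_j,\qquad g_j=t4^j\varphi_j+b_j,\qquad
b_j=\begin{cases}-\zeta_j,&j\in\mathcal J_0,\\ h_j/8,&j\in\mathcal J_1.\end{cases}
\]
We have $|t4^j\varphi_j|\le1/4$ and $|b_j|,|\zeta_j|\le\lambda_j\le1/16$, so $u_j>0$. By Lemma~\ref{lem:kernel}(b,c), the Lipschitz constant in~\eqref{eq:constraint} is at most
\[
t+\sum_{j\text{ coarse}}2d2^{-j}\lambda_j=t+\frac{d\rb}8\sum_{j\text{ coarse}}(2^j\rb)^{1/2}\le\Lambda .
\]
So these functions are admissible. Use $\hm_j=\mu_j(1+\zeta_j)$, the identity $\int\mu_j\zeta_j=0$, and $\log(1+y)\ge y-y^2$ with $y=g_j/(1+\zeta_j)\in[-\frac13,\frac13]$. This gives
\[
\int\big(\hm_j\log u_j-\xi_j(u_j-1)\big)\ge\KL(\hm_j\|\mu_j)+\int\Delta_j(\zeta_j+g_j)-2\int\mu_jg_j^2 .
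\]
Furthermore $2\int\mu_jg_j^2\le4\int\mu_jb_j^2+32t^24^j\mathbf 1_{j\le i}$.

It remains to bound $\Delta_j(\zeta_j+b_j)-4\mu_jb_j^2$ from below. For $j\in\mathcal J_0$ it equals $-4\mu_j\zeta_j^2$. For $j\in\mathcal J_1$, the difference $\Delta_j-\mu_jh_j$ is nonzero only where $|h_j|/8=\lambda_j\ge|\zeta_j|$, and there it has the sign of $h_j$. Hence $(\Delta_j-\mu_jh_j)(\zeta_j+h_j/8)\ge0$, and
\[
\Delta_j(\zeta_j+b_j)-4\mu_jb_j^2\ge\mu_j\big(h_j\zeta_j+h_j^2/16\big).
\]
Summing over scales, and passing from $\xi$ to $\nu$ by~\eqref{eq:coarse}, we obtain
\begin{equation}\label{eq:coarselow}
\tau^{\rm c}(\hm\|\nu)-B^{\rm c}\ge\sum_{j\le i,\ j\text{ coarse}}\Big(t\int\Delta_j\varphi_j-32t^2\Big)-Z_0-Z_1(\xi)-\Lambda\gamma .
\end{equation}

\paragraph{Step 4: conclusion.}
For fine $j\le i$ we have
\[
4^{-j}\|\Delta_j\|_1^2/16\ge t2^{1-j}\|\Delta_j\|_1-16t^2\ge t\int\Delta_j\varphi_j-16t^2 .
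\]
Add~\eqref{eq:finelow} and~\eqref{eq:coarselow}, and use~\eqref{eq:witness} and $32(i+1)t^2\le tw/4$. The result is
\[
\tau^*(\hm\|\nu)-B\ge\frac{tw}4-Z_0-Z_1(\xi)-Z_2(\xi)-\Lambda\gamma-Cd\epsilon_\gamma^2-\frac1n .
\]
Now suppose that $\nu$ minimizes $\tau^*(\hm\|\cdot)$ over $\G$ to within $1/n$. Comparison with~\eqref{eq:good} cancels $B$ and gives $c\min(w^2/\log n,\Lambda w)\le T$, where
\[
T=\Lambda(\alpha+\gamma)+Cd\epsilon_\gamma^2+\frac2n+U_++Z_0+\max_{\mathcal N}(Z_1)_++\max_{\mathcal N}(Z_2)_+ .
\]
The variable $T$ does not depend on $\nu$, and $\E T\le C(\Lambda(\alpha+\gamma)+d\epsilon_\gamma^2+\epsilon_H^2)$. Allowing for the case $w<1/n$ and for the complement of $\Omega$,
\[
\err_{\tau^*}(\mu,\G)\le\gamma+\frac2n+C\sqrt{\E T\,\log n}+\frac{C\,\E T}{\Lambda}.
\]
Since $\epsilon_\gamma\le2\rb$ and $\epsilon_H\le\rb$, we have $\E T/\Lambda\le C(\alpha+\gamma+\epsilon_\gamma+\epsilon_H)$. Since $\gamma\le r$, we have $\gamma\le\sqrt{\gamma r}\le(\gamma/n)^{1/(d+1)}$. Substituting $\rb\le210(\log n)^{1/3}r$ completes the proof.\qed

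\section{Proof of Lemma~\ref{lem:order}}

Let $P_l,A_l,\mathcal E_l$ belong to the $l$-th pair, and let $m_l$ be its marginal. For $z\in\mathbb C$ define
\[
\pi_z=\bigotimes_{l=1}^N\Big(P_l+\frac z\delta A_l\Big),\qquad
p(z)=\sum_{u,v\in V^N:\ s(u)<s(v)}\pi_z(u,v).
\]
Then $p$ is a polynomial, and we must bound $p(\delta)$. By symmetry, $p(0)\le1/2$. For real $z\in[-1,1]$, condition (ii) makes $\pi_z$ a probability distribution, so $0\le p(z)\le1$.

Now let $z$ be complex with $|z|\le1$. We have $P_l(f,\bar f)+\mathcal E_l(f)=\|f\|^2_{L^2(m_l)}$. Conditions (i) and (iii) and Cauchy--Schwarz give
\begin{align*}
\Big|\Big(P_l+\frac z\delta A_l\Big)(f,g)\Big|
&\le\sqrt{P_l(f,\bar f)P_l(g,\bar g)}+\sqrt{\mathcal E_l(f)\mathcal E_l(g)}\\
&\le\|f\|_{L^2(m_l)}\|g\|_{L^2(m_l)} .
\end{align*}
A tensor product of Hilbert space contractions is a contraction. With $m=\bigotimes_lm_l$, we therefore have $|\pi_z(F\times F')|\le\sqrt{m(F)m(F')}$ for all $F,F'\subseteq V^N$.

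Replace the values of $s$ by their ranks, written with $B$ binary digits. For a binary string $w$, let $F_w$ be the set of points whose rank begins with $w$. The set $\{s(u)<s(v)\}$ is the disjoint union of the rectangles $F_{w0}\times F_{w1}$ over strings of length less than $B$. For each length, $\sum_w\sqrt{m(F_{w0})m(F_{w1})}\le1$. Hence $|p|\le B$ on the unit disc.

On the upper half-disc, the bounded harmonic function $\omega(z)=\frac2\pi\arg\frac{1+z}{1-z}$ equals $0$ on the diameter and $1$ on the arc. The maximum principle for the subharmonic function $\log|p|$ gives $\log|p|\le\omega\log B$. Also $\omega(z)\le\frac4\pi\arcsin|z|\le2|z|$. The lower half-disc is symmetric, so $|p|\le e$ on the disc of radius $R=1/(2\log B)$. If $\delta\le R$, the Schwarz lemma yields
\[
|p(\delta)-p(0)|\le(e+1)\delta/R\le8\delta\log B .
\]
If $\delta>R$, the asserted bound exceeds $1$.\qed

\section{Proof of Theorem~\ref{thm:alpha}}

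All our lower bounds use the following distributions. Given $N\ge1$, let $M=\lceil N^{1/d}\rceil$ and $\rho=1/(2M)$, so that $N^{-1/d}/4\le\rho\le N^{-1/d}/2$. Choose distinct points $a_1,\dots,a_N$ in $\{0,1/M,\dots,(M-1)/M\}^d$, and let $a_l'=a_l+(\rho,0,\dots,0)$. We call $\{a_l,a_l'\}$ the $l$-th \emph{cell}. For $\theta\in[-1,1]^N$, let $\mu^\theta$ give mass $(1+\theta_l)/(2N)$ to $a_l$ and $(1-\theta_l)/(2N)$ to $a_l'$. The $2N$ points are at least $\rho$ apart, and mass can be moved within cells, so
\begin{equation}\label{eq:cells}
W(\mu^\theta,\mu^{\theta'})=\frac{\rho}{2N}\sum_l|\theta_l-\theta_l'| .
\end{equation}

For this proof take $N=n$, $K=\lceil\log n\rceil$ and $\delta=1/(200\log n)$. Let $h=1/(2m)$, where $m$ is the least positive integer for which
\begin{equation}\label{eq:h}
(Kh/\delta)^2\le\alpha/(200r).
\end{equation}
Then $h\ge c\sqrt{\alpha/r}/\log^2n$, $m\le C\sqrt n\log^2n$ and $2Kh\le\delta$. Let $V=\{0,\dots,m\}$.

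\paragraph{Step 1: the law of one cell.}
On polynomials $L$ of degree at most $K$, consider the linear functionals
\begin{align*}
D_i(L)&=L((i+1)h)+L((i-1)h)-2L(ih)\qquad(0<i<m),\\
D_m(L)&=L((m-1)h)-L(mh).
\end{align*}
Bernstein's inequality for polynomials states that $|L'(y)|\le K(b^2-y^2)^{-1/2}\max_{[-b,b]}|L|$ for $|y|<b$. Suppose $|L|\le1$ on $[-1,1]$. Applying the inequality with $b=1$ and then with $b=3/4$ gives $|L'|\le2K$ and $|L''|\le4K^2$ on $[0,1/2]$. Hence $\|D_i\|\le4K^2h^2$ for $i<m$, and $\|D_m\|\le2Kh$. By the Hahn--Banach and Riesz theorems, there are positive measures $\sigma_i^\pm$ on $[-1,1]$ such that
\[
D_i(L)=\sigma_i^+(L)-\sigma_i^-(L),\qquad\sum_{i=1}^m(\sigma_i^++\sigma_i^-)([-1,1])\le4K^2h .
\]
Let $\kappa=8(Kh/\delta)^2$, and let $\eta_i$ be the sum of $(\sigma_i^++\sigma_i^-)/\delta$ and an atom of mass $\kappa$ at $ih$. Define a finite measure on triples $(\theta,u,v)\in[-1,1]\times V^2$ as the sum of two kinds of terms.
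\begin{itemize}
\item \emph{Steps.} For each $u,v$ with $|u-v|=1$, a unit mass at $(uh,u,v)$.
\item \emph{Jumps.} For each $1\le i\le m$, the measure $\sigma_i^++\eta_i$ in $\theta$ with $(u,v)=(i,0)$, and the measure $\sigma_i^-+\eta_i$ in $\theta$ with $(u,v)=(0,i)$.
\end{itemize}
The steps have total mass $2m=1/h$. The ratio of the mass of the jumps to that of the steps is at most
\begin{equation}\label{eq:jump}
(1+2/\delta)\,4K^2h^2+\kappa\le20(Kh/\delta)^2\le\frac\alpha{10r}\le\frac1{10}.
\end{equation}
Draw a triple from the normalized measure and then, with probability $1/2$, replace $v$ by $u$. Do this independently in each cell to obtain $(\theta_l,U_l,U_l')$, and set
\[
\mu=\mu^\theta,\qquad\nu=\mu^{hU},\qquad\nu'=\mu^{hU'} .
\]
Given these measures, draw $\bx$ from $\mu^{\otimes n}$.

\paragraph{Step 2: distances.}
We have $\theta_l=hU_l$ unless a jump was drawn. By~\eqref{eq:cells} and~\eqref{eq:jump}, $\E W(\mu,\nu)\le\rho\alpha/(10r)\le\alpha/20$. Thus $W(\mu,\nu)\le\alpha$ with probability at least $0.95$.

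Independently in each cell, with probability at least $0.45$, a step is drawn and $v$ is not replaced. In that case $|\theta_l-hU_l'|=h$. For $n\ge n_0$ there are at least $n/4$ such cells with probability at least $0.99$, and then
\[
W(\mu,\nu')\ge\rho h/8\ge c\sqrt{\alpha r}/\log^2n .
\]

\paragraph{Step 3: the conditional law given the sample.}
Every cell has mass $1/n$. With probability at least $1-n/K!\ge0.99$, no cell contains more than $K$ sample points. Fix such a sample. The likelihood factorizes over cells, so the pairs $(U_l,U_l')$ are conditionally independent. We show that the conditional law of each is $\delta$-reversible.

The likelihood of a given cell is proportional to $L(\theta)=(1+\theta)^a(1-\theta)^b$, where $a+b\le K$. This polynomial is nonnegative on $[-1,1]$. Write $L_i=L(ih)>0$. Since $|(\log L)'|\le2K$ on $[0,1/2]$,
\begin{equation}\label{eq:ratio}
|L_i-L_{i-1}|\le4Kh\min(L_i,L_{i-1}).
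\end{equation}
Let $Q(u,v)$ be the integral of $L(\theta)$ over the steps and jumps from $u$ to $v$. At a state $i\ge1$, the steps contribute $D_i(L)$ to the column sum minus the row sum of $Q$. The jumps contribute $\sigma_i^-(L)-\sigma_i^+(L)=-D_i(L)$. So the row and column sums agree at every $i\ge1$, and consequently also at $0$.

The conditional law of the pair is proportional to $Q+\mathrm{diag}(Q\mathbf 1)$, and therefore has equal marginals. Conditions (i)--(iii) are homogeneous, so we check them for this unnormalized matrix.

Its symmetric part $P$ has nonnegative entries and is diagonally dominant, which gives (i).

For (ii), it suffices to treat steps and jumps separately. The steps between $i-1$ and $i$ have ratio $|L_i-L_{i-1}|/(L_i+L_{i-1})\le2Kh\le\delta$. The jumps between $i$ and $0$ have antisymmetric part at most $(\sigma_i^++\sigma_i^-)(L)/2\le\delta\,\eta_i(L)$ in absolute value, and symmetric part at least $\eta_i(L)$.

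For (iii), equality of the marginals implies that $A(f,g)$ is unchanged when constants are added to $f$ and $g$. The same is true of $\mathcal E$. We may therefore assume $f_0=g_0=0$, and then the jumps contribute nothing to $A(f,g)$. With $\nabla f_i=f_i-f_{i-1}$,
\begin{align*}
A(f,g)&=\frac12\sum_{i=1}^m(L_i-L_{i-1})\big(g_i\nabla f_i-f_i\nabla g_i\big),\\
\mathcal E(f)&\ge\sum_{i=1}^mL_i\Big(\frac12|\nabla f_i|^2+\kappa|f_i|^2\Big).
\end{align*}
By~\eqref{eq:ratio} and Cauchy--Schwarz,
\[
|A(f,g)|\le2Kh\sqrt{2/\kappa}\,\sqrt{\mathcal E(f)\mathcal E(g)}=\delta\sqrt{\mathcal E(f)\mathcal E(g)} .
\]

\paragraph{Step 4: conclusion.}
For $n\ge n_0$, Lemma~\ref{lem:order} applies with $B=n^2$ and $s(u)=S(\bx,\mu^{hu})$. It shows that $S(\bx,\nu')\le S(\bx,\nu)$ with conditional probability at least $0.42$. This inequality and both distance bounds of Step 2 hold together with probability at least $0.99\cdot0.42-0.06>1/3$. By averaging, some fixed triple $(\mu,\nu,\nu')$ has the required properties.\qed

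\section{Proof of Theorem~\ref{thm:gamma}}

Use $N=\lceil6(n/\gamma)^{d/(d+1)}\rceil$ cells. Then $N\ge6n$, $\rho n/N\le\gamma$ and $\rho\ge c(\gamma/n)^{1/(d+1)}$. Draw $\theta,\theta'$ independently and uniformly from $\{-1,1\}^N$. Let $\mu=\mu^\theta$ and $\G=\{\mu\}\cup\G'$, where $\G'$ consists of the measures $\mu^{\vartheta}$ with $\vartheta\in\{-1,1\}^N$ differing from $\theta'$ in at most $n$ coordinates. By~\eqref{eq:cells}, $\G'$ lies in a ball of radius $\gamma$.

The sample reveals $\theta_l$ in each cell that it visits, and gives no information on the other coordinates. Let $\theta''$ agree with $\theta$ on the visited cells and with $\theta'$ elsewhere. Then $\mu^{\theta''}\in\G'$. Given $\bx$, the vectors $\theta$ and $\theta''$ are independent and identically distributed. Hence $S(\bx,\mu^{\theta''})\le S(\bx,\mu)$ with probability at least $1/2$, and in that case $\G'$ contains a minimizer.

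For $n\ge n_0$, with probability at least $0.9$ the vectors $\theta$ and $\theta'$ differ in at least $N/3$ coordinates. Every member of $\G'$ is then at distance at least $\rho/6$ from $\mu$. Both events occur with probability at least $0.4$, and averaging provides a fixed pair $(\theta,\theta')$.\qed

\section{Proof of Theorem~\ref{thm:main}}

The upper bound follows from Theorem~\ref{thm:upper}, since $\alpha\le\sqrt{\alpha r}$. For the lower bound, we treat the three terms of $\Phi$ separately.

The last term follows from Assouad's argument. Use $N=\lfloor H\rfloor$ cells, put $b=\frac14\sqrt{N/n}$, and let $\G=\{\mu^\theta:\theta\in\{-b,b\}^N\}$. This class has at most $e^H$ members. If $\theta$ and $\theta'$ differ in one coordinate, the KL divergence between the laws of the sample is at most $3nb^2/N=3/16$, so their total variation distance is less than $1/3$. For uniformly random $\theta$, any estimator with values in $\G$ therefore gets each coordinate wrong with probability at least $1/3$. By~\eqref{eq:cells},
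\[
R_S(\alpha,\gamma,H)\ge\rho b/3\ge cH^{1/2-1/d}n^{-1/2}.
\]
If $\alpha<1/n$, this also covers the term $\sqrt{\alpha r}$. Otherwise apply Theorem~\ref{thm:alpha} with $\G=\{\nu,\nu'\}$. The middle term is given by Theorem~\ref{thm:gamma}. Both of these pairs have type $(\alpha,\gamma,H)$ because $e^H\ge2$.\qed

\section{Proof of Theorem~\ref{thm:tailored}}

For each pair of centers of the cover, choose a $1$-Lipschitz function $\varphi$ on $\T$ with $\varphi(0)=0$ that attains their Wasserstein distance. Let $\tau_\G(\mu\|\nu)$ be the maximum of $|(\mu-\nu)(\varphi)|$ over these at most $e^{2H}$ functions. It is a pseudometric, $\tau_\G\le W$ everywhere, and $W\le\tau_\G+4\gamma$ on $\G\times\G$. By the triangle inequality, every $\nu$ that minimizes $\tau_\G(\hm\|\cdot)$ over $\G$ to within $1/n$ satisfies
\[
W(\mu,\nu)\le3\alpha+4\gamma+2\tau_\G(\hm\|\mu)+1/n .
\]

If $H<e^d$, Hoeffding's maximal inequality gives $\E\tau_\G(\hm\|\mu)\le C\sqrt{H/n}\le CH^{1/2-1/d}n^{-1/2}$. Otherwise let $i$ be the largest integer with $N_i\le H$, and write $\varphi=k_i*\varphi+(\varphi-k_i*\varphi)$. By Lemma~\ref{lem:kernel}(c) and~\eqref{eq:var}, the first parts contribute at most
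\[
\sum_{j\le i}2^{1-j}\,\E\|\hm_j-\mu_j\|_1\le\sum_{j\le i}2^{1-j}\sqrt{2N_j/n}\le CH^{1/2-1/d}n^{-1/2}.
\]
The second parts are bounded by $2^{-i}\le2eH^{-1/d}$, so Hoeffding's maximal inequality gives the same bound for them.\qed

\section{Proof of Theorem~\ref{thm:additive}}

Let $m\ge1$ be the least integer for which $N=2m^2+2\ge\alpha^{-d/(d+1)}$. Then $N\le4\alpha^{-d/(d+1)}\le4n$. Put $h=1/(2m)$. Form a list of $N$ triples $(\theta,u,v)$: take $m$ copies of $(uh,u,v)$ for each $u,v\in\{0,\dots,m\}$ with $|u-v|=1$, and add $(0,m,0)$ and $(1/2,0,m)$. Assign the triples to $N$ cells by a uniformly random permutation, and let $\mu=\mu^\theta$, $\nu=\mu^{hu}$ and $\nu'=\mu^{hv}$. For every permutation,
\[
W(\mu,\nu)=\frac\rho{2N}\le\alpha,\qquad W(\mu,\nu')=\frac{\rho m}{2N}\ge c\,\alpha^{\frac{d+2}{2d+2}},
\]
and each of the $2N$ points has $\mu$-mass at least $1/(4N)$. It suffices to find a permutation for which $S(\bx,\nu')\le S(\bx,\nu)$ with probability at least $c$.

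For each $i$, the triples with $u=i$ and those with $v=i$ are equally numerous and have the same sum of $\theta$-values. Hence $(x_1,\nu)$ and $(x_1,\nu')$ have the same law.

Suppose first that $\ell(x,\nu)=+\infty$ for some permutation and one of the $2N$ points $x$. That point is sampled with probability at least $1-e^{-1/16}$, and we are done. Otherwise all the losses involved are finite, and $\E[\ell(x_1,\nu')-\ell(x_1,\nu)]=0$. So for some permutation the function $f=\ell(\cdot,\nu')-\ell(\cdot,\nu)$ has $\mu(f)\le0$.

Fix that permutation. Let $\sigma^2$ be the variance of $f$ under $\mu$, and let $Z=\sum_i(f(x_i)-\mu(f))$. If $\sigma=0$, then $Z=0$ almost surely. Otherwise, the lower bound on the masses gives $|f-\mu(f)|^2\le4N\sigma^2$ on the support of $\mu$, and therefore
\[
\E Z^4\le(3n^2+4nN)\sigma^4\le19(\E Z^2)^2 .
\]
H\"older's inequality gives $(\E|Z|)^2\ge(\E Z^2)^3/\E Z^4$. Since $\E Z=0$, Cauchy--Schwarz gives $(\E|Z|)^2\le4\,\E Z^2\Pr[Z<0]$. Thus $\Pr[Z\le0]\ge1/76$ in either case, and $Z\le0$ implies $S(\bx,\nu')\le S(\bx,\nu)$.\qed

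\end{document}
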